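# Temporally Coherent Neural Codes: Near-Tight Rate Bounds for Frame-Wise Sandwiches with Lossless Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sandwiched video compression, the pre- and post-processors see one frame at a time and leave all temporal redundancy to the inner codec. We determine, up to a subpolynomial factor, the best rate of this architecture when the codec transports the code images without loss. The source is spatially white, unit-variance Gauss–Markov video with frame correlation $\rho$. The mean squared error is $D\le 1/8$, and $r=(1-\rho)/D\le 1/2$.

Shannon's rate is then of order $r$, while frame-wise scalar quantization needs about $\sqrt r$. We construct a frame-wise rounding that, with a purpose-built lossless coder, has rate $r\exp(O(\log^{1/4}(1/r)))$ on frames of at least $1/r$ pixels. We also prove that every sandwich of this kind needs rate $\Omega(r\log^2(1/r))$. Up to the same subpolynomial factor, the optimal rate is $r+\sqrt{r/d}$ for a receptive field of order $d$ pixels. It is $r+\sqrt{r/M}$ when $d\ge1/r$ and frames are coded in groups of $M$. The constants in the upper bounds are large.

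**Index Terms:** sandwiched compression, temporal coherence, entropy rate, vector quantization, receptive field.

## I. Introduction

Video codecs obtain most of their gain from the similarity of neighboring frames. The sandwich architecture of Guleryuz *et al.* [1] places a pre-processor before such a codec and a post-processor after it, and applies both to each frame separately. The processors communicate through code images, which the codec can compress well only if they change slowly with the source. The experiments of [1] show that training produces such temporally coherent codes. They also show a 3 dB loss for a slim network, which the authors attribute to its smaller receptive field.

The theory in [1] concerns a less constrained system. Proposition 1 there shows that a sandwich reaches the optimal distortion-rate function, apart from a penalty for mismatched codelengths. In its proof, the pre-processor performs the quantization and the codec merely carries the index. For video, this pre-processor must see the entire clip.

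In this paper we ask how much of that optimality survives when the quantization is done one frame at a time. The same question arises for neural codecs that pair a frame-wise transform with a temporal entropy model [2]. The difficulty is flicker. A slowly moving source crosses and recrosses the boundary of a quantization cell, and a pre-processor without memory must report every crossing. For Gauss–Markov video, with lossless transport and $r\to0$, we show the following.

- Nearly all of the cost of flicker can be removed. Rounding each pixel up or down, as a function of the current frame alone, can give rate $r^{1-o(1)}$.
- Some loss is unavoidable. Every frame-wise sandwich exceeds Shannon's rate by a factor $\Omega(\log^2(1/r))$, even with ideal codelengths.
- Rate $r^{1-o(1)}$ requires a receptive field of $r^{-1+o(1)}$ pixels, *although the pixels are independent*.
- It also requires groups of $r^{-1+o(1)}$ frames. A lossless coder that uses only the previous code image cannot beat order $\sqrt r$.

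The closest earlier result is that of Marco and Neuhoff [3]. For a fixed uniform scalar quantizer, they found that the entropy of one sample given its predecessor has order $\sqrt{1-\rho}\,\log\frac1{1-\rho}$. Recent numerical work on such entropy rates appears in [4]. To our knowledge, no frame-wise quantizer was known to improve on the exponent $1/2$. Derpich *et al.* [5], [6] characterized the rate-distortion function for errors uncorrelated with the source, and attained it with dither and processing across time. The delay-limited codes of [7] also have memory. Our logarithmic lower bound combines the idea of [5] with Bussgang's decomposition [8]. The other two lower bounds use the rotation argument of Kindler and O'Donnell [9].

Our construction starts from the "spherical cube" rounding of Kindler, O'Donnell, Rao and Wigderson [10]. Their result controls how often a rounded vector changes, but a single change may alter most of its coordinates. The new step is to make each change cheap to describe. We use correlated sampling [11], Poisson codebooks [12] and a grammar-based code [13]. Our merge-and-prune tree resembles divide-and-conquer Monte Carlo [14], and its cutoff profile was suggested by Brunet and Derrida [15].

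Section II gives the model and the main result. Section III describes the construction, and Section IV concludes. The proofs are in the Supplementary Material.

## II. Prelude: The Frame-Wise Sandwich as a Memoryless Vector Quantizer

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $(X_t)$ be a stationary sequence of square frames with $n$ pixels. A *frame-wise sandwich with lossless transport* consists of a measurable map $f$ from $\mathbb R^n$ to a countable set and a map $g$ back to $\mathbb R^n$. The codec delivers $W_t=f(X_t)$ exactly, and we assume $H(W_0)<\infty$. With $G=g\circ f$, the distortion is $\frac1nE|X_0-G(X_0)|^2$. The rates per sample are

$$R_M=\frac{H(W_1,\dots,W_M\mid W_0)}{nM},\qquad R_\infty=\lim_{M\to\infty}R_M .$$

Thus $R_M$ is the ideal cost of coding a group of $M$ frames given one reference frame. It is nonincreasing in $M$, and $R_\infty$ is the entropy rate. A codec with mismatched codelengths pays more.

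The model includes the construction of [1, Prop. 1] applied frame by frame. It also includes any frame-wise processors around a codec that uniformly quantizes the difference from the previous reconstruction. Indeed, for a code image $Y_t$ and $\hat Y_{t-1}$ on the lattice of step $\Delta$,

$$\hat Y_{t-1}+\Delta\operatorname{round}\big((Y_t-\hat Y_{t-1})/\Delta\big)=\Delta\operatorname{round}(Y_t/\Delta),$$

so the rounding can be absorbed into $f$.

Let $s$ divide the side of the frame, and put $d=s^2$. A sandwich has *field size* $d$ if each output pixel of $G$ depends only on input pixels fewer than $s$ rows and fewer than $s$ columns away. The case $d=n$ imposes no restriction. Let $R^*(d,M)$ be the infimum of $R_M$ over sandwiches of field size $d$ and distortion at most $D$.

In *Gauss–Markov video*, the pixels are independent centered Gaussian processes with covariance $\rho^{|t-t'|}$. Write

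$$h=1-\rho,\qquad r=h/D,\qquad \Gamma(r)=\exp\big(C\log^{1/4}(1/r)\big).$$

**Proposition 1** [Optimal Frame-Wise Sandwich]. *Consider Gauss–Markov video with $0<D\le1/8$ and $0<r\le1/2$, and sandwiches with lossless transport.*

*(a) For every field size $d$,*
$$c\Big(r\log^2\tfrac1r+\sqrt{r/d}\Big)\le R^*(d,\infty)\le\Gamma(r)\Big(r+\sqrt{r/d}\Big).$$

*(b) For every $M\ge1$ and every field size $d\ge1/r$,*
$$c\Big(r\log^2\tfrac1r+\sqrt{r/M}\Big)\le R^*(d,M)\le\Gamma(r)\Big(r+\sqrt{r/M}\Big).$$
*The lower bound in (b) holds for all $d$.*

*Proof.* The upper bounds follow from Proposition 3 below. The lower bounds are proved in Section V-D. ∎

*Remark.* In this range Shannon's rate-distortion function has order $r$. The spectrum of a pixel is

$$S(\nu)=\frac{1-\rho^2}{h^2+4\rho\sin^2(\nu/2)}\asymp\frac h{h^2+\nu^2}.\tag{1}$$

Reverse water-filling has a cutoff frequency $\nu_0\in(h,\pi)$, distortion of order $h/\nu_0$, and rate of order $\nu_0$. The price of frame-wise quantization therefore lies between $c\log^2(1/r)$ and $\Gamma(r)$ on frames of at least $1/r$ pixels.

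*Remark.* Relabeling the values of $f$ injectively changes no entropy. The number of bottleneck channels is therefore irrelevant here, provided the codec can carry enough distinct code images.

## III. The Rounding Architecture

We describe the sandwich on a tile of $m$ pixels, with unit step size. Fix an integer $N\ge\max(m,2)$ and a width $\omega\in(0,1]$. Put

$$\Lambda=\max\{30,\log^{1/4}N\},\qquad B=\lceil e^\Lambda\rceil .$$

### A. Pre- and Post-Processor

Build a tree on the tile by recursively splitting each block of $k\ge2$ pixels into $\min(B,k)$ parts of nearly equal size. Its height is $J\le\lceil\log m/\log B\rceil\le\Lambda^3+1$.

A *word* on a block $v$ is an element of $\mathbb Z^v$. An *amplitude vector* is a finitely supported, nonnegative unit vector in $\ell_2(\mathbb Z^v)$. Its squared entries form a distribution on words. Given $x\in\mathbb R^m$, the pre-processor computes an amplitude vector $u_v(x)$ at every node. All random objects below are mutually independent. They are drawn once and reused for every frame.

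*Soft Rounding.* Draw $\zeta$ uniformly from $[0,1)$. At pixel $i$, write $x_i-\zeta=k+y$ with $k\in\mathbb Z$ and $0\le y<1$. Set

$$u_i(x)=e_k\cos\vartheta+e_{k+1}\sin\vartheta,\qquad\vartheta=\tfrac\pi2\min(y/\omega,1).$$

This vector is continuous in $x_i$. It moves at speed $\pi/(2\omega)$ on the *ramps* $[\zeta+k,\zeta+k+\omega]$ and is constant between them.

*Merging.* At an internal node $v$, let $a_v(x)$ be the tensor product of the vectors at its children.

*Pruning.* Define

$$\psi(y)=\sqrt{2/\Lambda}\,\sin\frac{\pi(y-\Lambda)}\Lambda\ \mathbf 1\{\Lambda\le y\le2\Lambda\},\qquad\varphi(p)=p^{-1/2}\psi(\log p).$$

For each word $w$ on $v$, draw a unit-rate Poisson process $\Pi_w$ on $(0,\infty)$. For an amplitude vector $a$, let

$$b_w(a)=\Big(\sum_{p\in\Pi_w}\varphi(p/a_w^2)^2\Big)^{1/2},$$

with $b_w(a)=0$ if $a_w=0$. Put $\mathcal P_v(a)=b(a)/\|b(a)\|$. If $b(a)=0$, let $\mathcal P_v(a)$ be the basis vector of the lexicographically first word in $\operatorname{supp}a$. Set $u_v(x)=\mathcal P_v(a_v(x))$.

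*Selection.* For each word $w$ on the tile, draw a standard exponential variable $E_w$. Let $f(x)$ minimize $E_w/u_{\rm root}(x)_w^2$ over the support, with ties broken lexicographically. The post-processor is $g(w)=w+\zeta(1,\dots,1)$.

Pruning never enlarges a support. Hence

$$f(x)|_v\in\operatorname{supp}u_v(x)\quad\text{for every node }v.\tag{2}$$

Applied at the leaves, (2) shows that every pixel is reproduced with error less than $1$.

The parameters balance two effects. Pruning leaves at most about $e^{2\Lambda}$ words, and it increases mean squared distances by a factor $1+O(\Lambda^{-2})$. Over about $\Lambda^3$ levels these factors multiply to $e^{O(\Lambda)}$.

### B. Lossless Coder

The coder describes $W_1,\dots,W_T$ given $W_0$, where $T\le N$. Each node has a dictionary, which initially holds the restriction of $W_0$ to its block.

Working upward from the leaves, the coder sends one record for every other restriction that occurs in the clip. The record begins with the name of the node. At a leaf $i$, it then gives the signed difference from $W_{0,i}$ in unary. At an internal node, it gives one pointer into the dictionary of each child.

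Finally, for each $t$ with $W_t\ne W_{t-1}$, a record gives $t$ and a pointer into the root dictionary. Two-bit flags mark the type of each record and the end of the message, so the code is prefix-free. Each dictionary has at most $T+1$ entries. Names, times and pointers therefore take $O(\log N)$ bits each.

### C. Rate

Let $T=2^K$, and let $\mathcal D$ be the family of $2T-1$ dyadic intervals $[j2^k,(j+1)2^k]\subseteq[0,T]$ with $0\le k\le K$. For $I=[t,t']$, write $\Delta_Ix=x_{t'}-x_t$. Define

$$Q(x)=\sum_{I\in\mathcal D}|\Delta_Ix|^2,\qquad L(x)=\sum_{t=1}^T|x_t-x_{t-1}|,$$

where $|\cdot|$ is the Euclidean norm.

**Proposition 2** [Individual Clips]. *Let $x_0,\dots,x_T\in\mathbb R^m$ be any clip fixed independently of the sandwich, with $T=2^K\le N$. The expected codelength of $f(x_1),\dots,f(x_T)$ given $f(x_0)$ is at most*

$$\exp\big(C\log^{1/4}N\big)\Big(1+\omega m+\frac{Q(x)}\omega+\frac{L(x)}{\sqrt\omega}\Big).$$

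*Proof.* See Section V-B. ∎

*Remark.* For small increments, the expected number of samples changed by scalar rounding with a random offset is the $\ell_1$ length of the clip. Proposition 2 replaces this by a quadratic variation plus the Euclidean length.

**Proposition 3** [Stationary Sources]. *Let $D>0$ and $0<r\le1/2$. Let $(X_t)$ be any stationary source with finite second moments such that*

$$E(X_{t+k,i}-X_{t,i})^2\le2rDk\qquad\text{for all pixels $i$ and all }k\ge1.\tag{3}$$

*Then both upper bounds of Proposition 1 hold. They are achieved by deterministic sandwiches whose error at every pixel is always below $\sqrt D$.*

*Proof.* See Section V-C. ∎

Gauss–Markov video satisfies (3) because $2(1-\rho^k)\le2hk$. Proposition 3 assumes neither Gaussianity nor spatial independence.

## IV. Discussion and Conclusion

For slowly varying Gauss–Markov video and lossless transport, frame-wise processing does not change the exponent of the rate-distortion function. It does cost an unbounded factor, and this cost remains when the codelength penalty of [1] is zero. The optimality result of [1] therefore extends to frame-wise quantization up to a subpolynomial factor, and cannot extend up to a constant factor.

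The bounds also show what coherent codes require. The pre-processor must coordinate its rounding over many pixels, and the lossless coder must remember many frames. This supports the interest expressed in [1] in codecs with configurable codelengths.

The results have several limits. The lower bounds do not cover codecs whose lossy decisions depend on other frames; identity processors around an optimal codec attain Shannon's rate. The upper bounds use a nonstandard lossless stage and impractically large constants. We make no claim about network size, training or motion compensation.

Two questions remain open. One is the exact price between $\log^2(1/r)$ and $\exp(O(\log^{1/4}(1/r)))$. The other is the optimal rate when both $d$ and $M$ are much smaller than $1/r$.

## V. Supplementary Material

### A. Pruning and Selection (Suppl. to Sec. III-A)

Put $\kappa=\exp(41/\Lambda^2)$ and $\ell=e^{2\Lambda}$.

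**Lemma 1** [Pruning]. *For fixed amplitude vectors $a,a'$ and $a^0,\dots,a^T$ with $T\le N$,*

$$E\|\mathcal P_v(a)-\mathcal P_v(a')\|^2\le\kappa\|a-a'\|^2+4N^{-3},\tag{4}$$

$$E\Big|\bigcup_t\operatorname{supp}\mathcal P_v(a^t)\Big|\le(\ell+1)\sum_w\max_t\,(a^t_w)^2.\tag{5}$$

*Proof.* We have $\int\psi^2=\int\varphi^2=1$, $\int(\psi')^2=\pi^2/\Lambda^2$ and $\varphi^2\le e^{-\Lambda}$. We use Campbell's formulas [16]: for a unit-rate Poisson process and $F\ge0$,

$$E\sum_pF(p)=\int F,\qquad Ee^{-\sum_pF(p)}=\exp\Big(-\int(1-e^{-F})\Big).$$

*Before normalization.* Fix $w$, and suppose $\alpha=a_w$ and $\beta=a'_w$ are positive. Apply the reverse triangle inequality and Campbell's formula, and substitute $p=e^y$. This gives

$$\begin{aligned}
E(b_w(a)-b_w(a'))^2&\le\int\big(\alpha\psi(y-2\log\alpha)-\beta\psi(y-2\log\beta)\big)^2dy\\
&=(\alpha-\beta)^2+\alpha\beta\int\big(\psi(y-2\log\alpha)-\psi(y-2\log\beta)\big)^2dy\\
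&\le(\alpha-\beta)^2+\frac{4\pi^2}{\Lambda^2}\,\alpha\beta\log^2(\alpha/\beta).
\end{aligned}$$

The inequality $|z|\le|\sinh z|$ gives $\alpha\beta\log^2(\alpha/\beta)\le(\alpha-\beta)^2$. If $\alpha\beta=0$, the left side of the display equals $(\alpha-\beta)^2$. Summing over $w$,

$$E\|b(a)-b(a')\|^2\le(1+4\pi^2/\Lambda^2)\|a-a'\|^2.\tag{6}$$

*The normalizer.* Let $Z=\|b(a)\|^2$. Since $\sum_wa_w^2=1$, for $\lambda>0$ we have

$$Ee^{-\lambda Z}=\exp\Big(-\int(1-e^{-\lambda\varphi^2})\Big)\le\exp\big(-\lambda+\lambda^2e^{-\Lambda}/2\big).$$

Markov's inequality with $\lambda=e^\Lambda/\Lambda^2$ yields

$$\Pr(Z<1-\Lambda^{-2})\le\exp\big(-e^\Lambda/(2\Lambda^4)\big)\le e^{-3\Lambda^4}\le N^{-3}.\tag{7}$$

Here we used $e^\Lambda\ge6\Lambda^8$ for $\Lambda\ge30$.

Nonzero vectors satisfy

$$\Big\|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big\|^2\le\frac{\|b-b'\|^2}{\|b\|\,\|b'\|}.$$

Use this when both squared norms are at least $1-\Lambda^{-2}$. The remaining event has probability at most $2N^{-3}$, and on it the squared distance is at most $2$. Since $(1+4\pi^2/\Lambda^2)/(1-\Lambda^{-2})\le\kappa$, (4) follows from (6).

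*Supports.* If $b_w(a^t)>0$ for some $t$, then $\Pi_w$ has a point below $\ell\max_t(a^t_w)^2$. The probability of this is at most $\ell\max_t(a^t_w)^2$. By (7), the cases $b(a^t)=0$ add at most $(T+1)N^{-3}\le1$ words in expectation. Since $\sum_w\max_t(a^t_w)^2\ge1$, we obtain (5). ∎

The next lemma is the standard correlated sampling bound.

**Lemma 2** [Selection]. *For fixed amplitude vectors $u,u'$, the selection step returns different words with probability at most $2\|u-u'\|$.*

*Proof.* Let $p_w=\min(u_w^2,u_w'^2)$, $q_w=\max(u_w^2,u_w'^2)$ and $\tau=\frac12\sum_w|u_w^2-u_w'^2|$. Both selections return $w$ if $E_w/p_w<E_z/q_z$ for all $z\ne w$. This event has probability at least $p_w/\sum_zq_z$. The selections therefore agree with probability at least $(1-\tau)/(1+\tau)\ge1-2\tau$. By Cauchy–Schwarz, $2\tau\le\|u-u'\|\,\|u+u'\|\le2\|u-u'\|$. ∎

### B. Proof of Proposition 2 (Suppl. to Sec. III-C)

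*Step 1: Stability at every node.* Fix $x,x'\in\mathbb R^m$. Let $\mu$ be the total length of the ramps between $x_i$ and $x_i'$. Then $\mu\le|x_i-x_i'|$ and $E\mu=\omega|x_i-x_i'|$. Hence

$$E\|u_i(x)-u_i(x')\|^2\le\frac{\pi^2}{4\omega^2}E\mu^2\le\frac3\omega|x_i-x_i'|^2 .$$

Amplitude vectors have inner products in $[0,1]$, and $1-\prod_jc_j\le\sum_j(1-c_j)$ for $c_j\in[0,1]$. Therefore

$$\Big\|\bigotimes_ju_j-\bigotimes_ju_j'\Big\|^2\le\sum_j\|u_j-u_j'\|^2 .$$

Let node $v$ have height $j$ and $m_v$ pixels, and let $|\cdot|_v$ be the norm on its block. We claim that

$$E\|u_v(x)-u_v(x')\|^2\le\kappa^j\Big(\frac3\omega|x-x'|_v^2+4N^{-3}(m_v-1)\Big).$$

We have shown this at the leaves. At an internal node, sum the claim over its children, of which there are at least two. Then apply (4) conditionally on $\zeta$ and the randomness below $v$. This proves the claim by induction. The same computation bounds the merged vectors. Since $m_v\le N$, both $y_v=u_v$ and $y_v=a_v$ satisfy

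$$E\|y_v(x)-y_v(x')\|^2\le\kappa^J\Big(\frac3\omega|x-x'|_v^2+\frac4{N^2}\Big).\tag{8}$$

*Step 2: Chaining.* We use the Rademacher–Menshov argument. Every interval $[0,t]$ is a union of at most $K+1$ nonoverlapping members of $\mathcal D$. By Cauchy–Schwarz, every real sequence $z_0,\dots,z_T$ satisfies

$$\max_t(z_t-z_0)^2\le(K+1)\sum_{I\in\mathcal D}(\Delta_Iz)^2,\qquad\max_tz_t^2\le(K+2)\Big(z_0^2+\sum_{I\in\mathcal D}(\Delta_Iz)^2\Big).\tag{9}$$

Let $o_i=\max_tx_{t,i}-\min_tx_{t,i}$. The first inequality gives $\sum_io_i^2\le4(K+1)Q(x)$.

Call pixel $i$ *active* if the interval $[\min_tx_{t,i},\max_tx_{t,i}]$ meets a ramp. This has probability at most $\omega+o_i\le2\omega+o_i^2/\omega$. The expected number $A$ of active pixels thus satisfies

$$A\le2\omega m+4(K+1)Q(x)/\omega.\tag{10}$$

*Step 3: Dictionary records.* A block with no active pixel carries the same word throughout the clip, so it needs no records.

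An active leaf needs at most $o_i+2$ records of $C(\log N+o_i)$ bits each. The expected cost of all leaves is therefore at most $C\log N\,(A+\sum_io_i^2)$.

Let $n_v$ be the number of records at an internal node $v$. By (2), all its words lie in $\bigcup_t\operatorname{supp}u_v(x_t)$. Condition on $\zeta$ and the randomness below $v$, and apply (5). Then apply the second inequality of (9) to each coordinate of $a_v(x_t)$. This gives

$$En_v\le(\ell+1)(K+2)\Big(\Pr(v\text{ contains an active pixel})+\sum_{I\in\mathcal D}E\|\Delta_Ia_v\|^2\Big).$$

Each pixel lies in at most $J$ internal blocks. There are at most $N$ internal nodes and at most $2N$ dyadic intervals. By (8),

$$\sum_vEn_v\le(\ell+1)(K+2)\Big(JA+\frac{3J\kappa^J}\omega Q(x)+8\kappa^J\Big).\tag{11}$$

Each of these records takes at most $CB\log N$ bits.

*Step 4: Changes.* By Lemma 2, Jensen's inequality and (8), the expected number of $t$ with $f(x_t)\ne f(x_{t-1})$ is at most

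$$2\kappa^{J/2}\big(\sqrt{3/\omega}\,L(x)+2\big).\tag{12}$$

Each change takes at most $C\log N$ bits.

Finally, each of $B$, $\ell$, $J$, $K+2$, $\log N$ and $\kappa^J$ is at most $e^{C\Lambda}$, and $\Lambda\le C\log^{1/4}N$. Adding the costs and using (10)–(12) proves the proposition. ∎

### C. Proof of Proposition 3 (Suppl. to Sec. III-C)

Divide the source by $\sqrt D$, so that the right side of (3) becomes $2rk$.

Let $s_0=\min(s,\lceil r^{-1/2}\rceil)$. Cut each side of the frame into intervals with lengths between $s_0/2$ and $s_0$. Processing the resulting tiles separately respects field size $d$. Each tile has $m$ pixels, where

$$\tfrac14\min(d,1/r)\le m\le N:=\lceil4/r\rceil .$$

Suppose first that $M\le1/r$. Take $\omega=\sqrt{rM}$, and choose $T=2^K$ with $M\le T<2M$. On one tile,

$$EQ(X)\le2(K+1)Trm,\qquad EL(X)\le T\sqrt{2rm}.$$

Draw the sandwich independently of the source and average Proposition 2 over the source. Some realization of the sandwich has expected codelength at most this average. Fix such a realization on each tile.

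Conditional entropy is at most the expected length of a prefix code, and $H(W_1,\dots,W_M\mid W_0)\le H(W_1,\dots,W_T\mid W_0)$. Absorbing $K+1$ and constants into $\Gamma$, each tile has

$$R_M\le\Gamma(r)\Big(\frac1{mM}+\sqrt{\frac rM}+\frac{(r/M)^{1/4}}{\sqrt m}\Big).\tag{13}$$

By subadditivity of conditional entropy, the rate of the frame is at most the largest rate of a tile.

For (a), take $M=\lfloor1/r\rfloor\ge1/(2r)$. The bracket in (13) is at most $C(r+\sqrt{r/m})\le C(r+\sqrt{r/d})$, and $R_\infty\le R_M$.

For (b), we have $m\ge1/(4r)$. When $M\le1/r$, each term in the bracket is at most $4\sqrt{r/M}$. When $M>1/r$, use $R_M\le R_{\lfloor1/r\rfloor}$. ∎

### D. Lower Bounds in Proposition 1 (Suppl. to Sec. II)

Fix a sandwich of field size $d$ and distortion at most $D$. We prove three bounds:

$$R_\infty\ge c\,r\log^2\tfrac1r,\qquad R_\infty\ge c\min\Big(\frac1d,\sqrt{\frac rd}\Big),\qquad R_M\ge c\min\Big(\frac1M,\sqrt{\frac rM}\Big).\tag{14}$$

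These imply the proposition. Indeed, $R_M\ge R_\infty$. If $rd>1$, then $\sqrt{r/d}<r$, so the first bound already covers that term. The same holds for $M$.

#### 1) The logarithmic loss

The pixel processes are independent, so

$$H(W_1,\dots,W_T)\ge\sum_iI\big((X_{t,i})_{t=1}^T;\,(G_i(X_t))_{t=1}^T\big).\tag{15}$$

At least half of the pixels have distortion at most $2D\le1/4$. Fix such a pixel $i$, and let $\gamma=E[G_i(X_0)X_{0,i}]$. Write

$$G_i(X_t)=\gamma X_{t,i}+Z_t,$$

so that $E[Z_tX_{t,i}]=0$. Now $Z_t$ is a function of $X_t$, and $E[X_{t',i}\mid X_t]=\rho^{|t-t'|}X_{t,i}$. Hence $E[Z_tX_{t',i}]=0$ for *all* $t'$. Moreover $(1-\gamma)^2+EZ_t^2\le2D$, which gives $\gamma\ge1/2$ and $E(Z_t/\gamma)^2\le8D$.

Let $\sigma_1,\dots,\sigma_T$ be the eigenvalues of the matrix $[\rho^{|t-t'|}]$. In an orthonormal eigenbasis, the pixel process has independent coefficients $\xi_k\sim\mathcal N(0,\sigma_k)$. The coefficients $\eta_k$ of $Z/\gamma$ are uncorrelated with them. Their second moments $v_k$ sum to at most $8DT$.

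The best linear estimate of $\xi_k$ from $\xi_k+\eta_k$ has mean squared error $\sigma_kv_k/(\sigma_k+v_k)$. By independence and the Gaussian rate-distortion bound, the $i$th term of (15) is at least $\sum_k\frac12\log(1+\sigma_k/v_k)$.

For $\lambda>0$,

$$\tfrac12\log(1+\sigma/v)+\lambda v\ge\min(\sqrt{\lambda\sigma},1/3).$$

To see this, note that the first term exceeds $1/3$ if $v<\sigma$. Otherwise the left side is at least $\sigma/(4v)+\lambda v\ge\sqrt{\lambda\sigma}$.

Szegő's theorem [17] states that $\frac1T\sum_kF(\sigma_k)\to\frac1\pi\int_0^\pi F(S(\nu))\,d\nu$ for continuous $F$. The $i$th term of (15), divided by $T$, therefore has lower limit at least

$$\frac1\pi\int_0^\pi\min\big(\sqrt{\lambda S(\nu)},1/3\big)\,d\nu-8\lambda D.\tag{16}$$

Take $\beta=r\log(1/r)/(64\pi)$ and $\lambda=2\beta^2/h$. For $\nu\ge\sqrt r\ge h$, (1) gives $S(\nu)\ge h/(2\nu^2)$. In this range we also have $\beta/\nu\le1/3$. Thus (16) is at least

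$$\frac\beta{2\pi}\log\frac1r-\frac{16\beta^2}r=\frac{r\log^2(1/r)}{256\pi^2}.$$

Summing over half of the pixels proves the first bound in (14).

#### 2) The receptive field

Partition the frame into $s\times s$ tiles. At least half of them have distortion at most $2D$ per pixel. Classify these by their row and column indices modulo $3$. One class contains at least $n/(18d)$ tiles. The outputs on tiles of this class depend on disjoint sets of pixels, so they are independent processes. It suffices to show that each has entropy rate at least $c\min(1,\sqrt{rd})$ per frame.

Let $P$ be such a tile, and let $F$ be the restriction of the output $G$ to $P$. For standard Gaussian frames $X,X'$ with correlation $\cos\theta$, put $q(\theta)=\Pr(F(X)\ne F(X'))$.

By the Markov property and the inequality $-\log p\ge1-p$, the entropy rate of $F(X_t)$ is at least

$$H(F(X_1)\mid X_0)\ge1-E\sum_y\Pr(F(X_1)=y\mid X_0)^2=q(\theta_0).$$

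Here $\cos\theta_0=\rho^2$, so $\theta_0\ge\sqrt{2h}$.

The function $q$ has two properties. First, it is nondecreasing on $[0,\pi/2]$. This holds because the Hermite expansions of the indicators $\mathbf 1\{F=y\}$ express $1-q(\theta)$ as a power series in $\cos\theta$ with nonnegative coefficients. Second, $q(k\theta)\le kq(\theta)$. As in [9], this follows from a union bound along the frames

$$U\cos j\theta+V\sin j\theta,\qquad j=0,\dots,k,\tag{17}$$

where $U,V$ are independent standard Gaussian frames.

Define $\alpha\le\pi/6$ by $\sin\alpha=\sqrt{2D/d}$. We show that $p:=q(2\alpha)\ge1/30$. Put

$$X_\pm=U\cos\alpha\pm V\sin\alpha,\qquad V_\pm=V\cos\alpha\mp U\sin\alpha .$$

Then $V_\pm$ is standard Gaussian and independent of $X_\pm$, and $V=\pm X_\pm\sin\alpha+V_\pm\cos\alpha$. In the following computation, norms and inner products use only the coordinates in $P$.

Let $Y_\pm=X_\pm|_P-F(X_\pm)$, so that $E|Y_\pm|^2\le2Dd$. Let $\mathcal A$ be the event $F(X_+)=F(X_-)$. The variable $\langle Y_\pm,V_\pm\rangle$ has mean zero and second moment at most $2Dd$. Passing to the complement of $\mathcal A$ and applying Cauchy–Schwarz gives $|E\langle Y_\pm,V_\pm\rangle\mathbf 1_{\mathcal A}|\le\sqrt{2Ddp}$. Consequently,

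$$|E\langle Y_\pm,V\rangle\mathbf 1_{\mathcal A}|\le d\sqrt{2D}\sin\alpha+\sqrt{2Ddp}=d\sin\alpha\,\big(\sqrt{2D}+\sqrt p\big).$$

On $\mathcal A$ we have $Y_+-Y_-=2\sin\alpha\,V|_P$. Hence

$$E|V|^2\mathbf 1_{\mathcal A}\le d\big(\sqrt{2D}+\sqrt p\big).$$

On the other hand, $E|V|^4\le3d^2$ gives $E|V|^2\mathbf 1_{\mathcal A}\ge d(1-\sqrt{3p})$. Therefore $(1+\sqrt3)\sqrt p\ge1-\sqrt{2D}\ge1/2$, and $p\ge1/30$.

Finally, $2\alpha\le3\sqrt{D/d}$. With $k=\lceil2\alpha/\theta_0\rceil$, the two properties of $q$ give

$$q(\theta_0)\ge q(2\alpha/k)\ge\frac1{30k}\ge c\min(1,\sqrt{rd}).$$

This proves the second bound in (14).

#### 3) The group length

For standard Gaussian frames $X,X'$ with correlation $\cos\theta$, put $\mathcal H(\theta)=H(f(X')\mid f(X))$. The chain rule along (17) gives $\mathcal H(k\theta)\le k\mathcal H(\theta)$.

Given $X$, the frame $X'$ is Gaussian with variance $\sin^2\theta$ per pixel. The Gaussian rate-distortion bound therefore gives

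$$\mathcal H(\theta)\ge I(X';G(X')\mid X)\ge\frac n2\log\frac{\sin^2\theta}D .$$

Define $\theta_*\le\pi/6$ by $\sin^2\theta_*=2D$, so that $\theta_*\le2\sqrt D$. Define $\theta\in(0,\pi/2)$ by $\cos\theta=\rho^M$, so that $\theta^2\ge2(1-\rho^M)\ge\min(hM,1)$.

With $k=\lceil\theta_*/\theta\rceil$, we have $\theta_*\le k\theta\le\pi/2$. Hence

$$nMR_M\ge H(W_M\mid W_0)=\mathcal H(\theta)\ge\frac{n\log2}{2k}\ge cn\min(1,\sqrt{rM}).$$

This proves the third bound in (14) and completes the proof of Proposition 1. ∎
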